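# Strong convergence theorems for split variational inequality problems that are monotone only up to a compact operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the problem of finding $x\in VI(A,C)$ with $Bx\in\bigcap_{i\ge1}\mathrm{Fix}(T_i)$ in Hilbert spaces. Sun, Lu, Jin and Peng proved strong convergence to the minimum-norm solution for monotone Lipschitz $A$ and nonexpansive $T_i$. We assume only that $A$ and the $T_i$ are continuous, and that some solution $p$ satisfies the Minty and quasi-nonexpansiveness inequalities up to an error $\|K(x-p)\|^2$, where $K$ is a known compact linear operator. No Minty solution need exist. A branching extragradient method then converges strongly to a solution. If $A+K^*K$ is monotone and the $T_i$ are quasi-nonexpansive, one setting of the method converges to the minimum-norm solution whenever that solution is unique. For every noncompact bounded $K$, no deterministic method based on evaluations of $A$ converges on the whole class, even weakly. For Lipschitz $A$ in infinite dimensions, under the one-solution hypothesis above, our method reaches residual $\varepsilon$ with a number of evaluations of $A$ that is optimal among deterministic methods, up to constant factors in the count and in $\varepsilon$. This number has order $\varepsilon^{-(d+2)}$ when $K$ has rank $d$.

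**Keywords:** split common fixed point; nonmonotone variational inequality; compact operator; strong convergence; oracle complexity

**Mathematics Subject Classification:** 47H09, 47J25, 49J40, 65K15

## 1. Introduction

Variational inequalities go back to Stampacchia [1] and are now a standard model for obstacle problems, equilibria and optimality conditions. Given a nonempty closed convex subset $C$ of a real Hilbert space $\mathcal H_1$ and an operator $A:\mathcal H_1\to\mathcal H_1$, one seeks $p\in C$ with
$$\langle Ap,z-p\rangle\ge0,\quad\forall z\in C.\tag{1.1}$$
The solution set is denoted by $VI(A,C)$. For monotone Lipschitz $A$, the basic solution method is Korpelevich's extragradient method [2].

Split variational inequalities, introduced by Censor, Gibali and Reich [3], add a constraint in a second space. Let $B:\mathcal H_1\to\mathcal H_2$ be bounded and linear, and let $T_1,T_2,\dots$ be self-mappings of $\mathcal H_2$. The problem studied here is to find a point of
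$$\Omega=\Big\{p\in VI(A,C):Bp\in\bigcap_{i=1}^\infty\mathrm{Fix}(T_i)\Big\}.\tag{1.2}$$
Tian and Jiang [4] obtained weak convergence for one nonexpansive mapping. For an infinite family, Sun, Lu, Jin and Peng [5] proposed the following method, in which $W_n$ is the $W$-mapping generated by $T_1,\dots,T_n$.

**Algorithm 1.1.** *Starting from $x_1\in\mathcal H_1$, set*
$$\begin{aligned}y_n&=x_n-\tau_nB^*(I-W_n)Bx_n,\\ z_n&=P_C(y_n-\varsigma_nAy_n),\\ x_{n+1}&=P_C\big((1-\alpha_n)(y_n-\varsigma_nAz_n)\big).\end{aligned}$$

Their main theorem [5, Theorem 3.1] gives strong convergence to the minimum-norm point of $\Omega\neq\emptyset$ for suitable parameters, provided that $A$ is monotone and Lipschitz and the $T_i$ are nonexpansive. They close by asking how the assumption on $A$ can be weakened.

Several relaxations are known. Split problems have been treated for pseudomonotone non-Lipschitz operators [6] and for quasimonotone operators [7]. Sulaver [8] allows demicontractive mappings and finds sharp parameter thresholds, while keeping monotonicity. For (1.1) alone, projection methods converge if there is a *Minty solution*, that is, a point $p\in C$ with
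$$\langle Az,z-p\rangle\ge0,\quad\forall z\in C.\tag{1.3}$$
See [9, 10], and [11] for strong convergence in Hilbert spaces. The weak Minty condition of [12] permits an error in (1.3) that is a sufficiently small multiple of $\|Az\|^2$.

Condition (1.3) already fails for simple semilinear elliptic operators (Example 4.1). Such operators often satisfy a Gårding-type inequality instead:
$$\langle Ax-Ay,x-y\rangle\ge-\|K(x-y)\|^2,\quad\forall x,y\in C,\tag{1.4}$$
where $K$ is compact but not small. Compact perturbations of monotone operators are classical in existence theory [13]. However, $\Omega$ can then be disconnected, and Algorithm 1.1 can diverge (Example 4.2).

We show that an error of this kind can be allowed in (1.3), and in the fixed point constraints as well. Our method needs $K$, but it needs no regularity of $A$ and the $T_i$ beyond continuity (Theorems 3.1 and 3.2). Taking $K=0$ recovers the conclusion of [5] under weaker hypotheses. That case is close to [9–11], and the contribution lies in the case $K\ne0$. For errors of the form (1.4), the answer to the question of [5] is exact: *a deterministic method that converges for every solvable problem exists if and only if $K$ is compact* (Theorems 3.1 and 3.5). For Lipschitz $A$ in infinite dimensions, we also prove matching upper and lower bounds on the number of evaluations of $A$ under our general hypothesis (Theorems 3.3 and 3.4). We know of no earlier results of this kind for (1.1) or (1.2).

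Several ingredients are borrowed. The line search and the correction vector are Tseng's [14]. The minimum-norm updates come from Haugazeau's method [15] and the shrinking projection method [16]. Subdividing only the nonconvex directions is familiar in global optimization, for example from Vavasis [17], and our tie-breaking rule is a form of hysteresis switching [18]. The lower bounds use resisting oracles [19] and zero-chains [20].

Section 2 collects definitions and three lemmas. Section 3 contains the algorithm, its analysis and the optimality results. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

The metric projection onto a nonempty closed convex set $D$ satisfies
$$\langle x-P_Dx,\,y-P_Dx\rangle\le0,\quad\forall y\in D.\tag{2.1}$$
For $x\in\mathcal H_1$ put
$$Q(x)=\{y:\langle y-x,x\rangle\ge0\}=\{y:\|y-x\|^2\le\|y\|^2-\|x\|^2\}.\tag{2.2}$$
By (2.1), $D\subset Q(P_D0)$. The residual $r(x)=\|x-P_C(x-Ax)\|$ vanishes exactly on $VI(A,C)$. We write $t_+=\max\{t,0\}$.

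**Definition 2.1.** *The operator $A$ is pseudomonotone on $C$ if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in C$. A mapping $T$ is quasi-nonexpansive if $\|Ty-q\|\le\|y-q\|$ for all $y$ and all $q\in\mathrm{Fix}(T)$.*

**Definition 2.2.** *Let $K$ be a bounded linear operator from $\mathcal H_1$ to a real Hilbert space $\mathcal H_0$. We denote by $\Omega_K$ the set of $p\in\Omega$ such that*
$$\langle Az,z-p\rangle\ge-\|K(z-p)\|^2,\quad\forall z\in C,\tag{2.3}$$
$$\|T_iBx-Bp\|^2\le\|Bx-Bp\|^2+\|K(x-p)\|^2,\quad\forall x\in\mathcal H_1,\ i\ge1.\tag{2.4}$$

Put $\kappa=\max\{1,\|K\|\}$. For $x\in\mathcal H_1$, let $\varsigma(x)$ be the largest $\varsigma\in\{2^{-j}/(16\kappa^2):j=0,1,\dots\}$ such that
$$\varsigma\|Ax-Az\|\le\tfrac12\|x-z\|,\qquad z=P_C(x-\varsigma Ax).\tag{2.5}$$
Let $z(x)$ be the corresponding point $z$.

**Lemma 2.1.** *Let $A$ be continuous.*

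*(1) The number $\varsigma(x)$ is well defined, and $\varsigma(x)r(x)\le\|x-z(x)\|$.*

*(2) If $x_n\to\bar x$ and $\|x_n-z(x_n)\|\to0$, then $\bar x\in VI(A,C)$.*

*(3) If $A$ is $L$-Lipschitz, then $\varsigma(x)\ge1/\Lambda$, where $\Lambda=\max\{16\kappa^2,4L\}$.*

*Proof.* Let $0<\varsigma\le1$, $a=x-P_C(x-Ax)$ and $b=x-P_C(x-\varsigma Ax)$. Two applications of (2.1) give $\langle a-b/\varsigma,b-a\rangle\ge0$. Hence $(\|a\|-\|b\|)(\|a\|-\|b\|/\varsigma)\le0$, and so $\varsigma r(x)\le\|b\|$.

If $r(x)=0$, then $z=x$ and (2.5) holds. Let $r(x)>0$. As $\varsigma\downarrow0$ we have $z\to P_Cx$. If $x\notin C$, the left side of (2.5) tends to zero and the right side has a positive limit. If $x\in C$, then $\|Ax-Az\|\to0$ while $\|x-z\|/\varsigma\ge r(x)$. In both cases some trial value satisfies (2.5) strictly. This proves (1).

By continuity, the same trial value satisfies (2.5) in a neighborhood of $x$. Thus $\varsigma(\cdot)r(\cdot)$ is bounded away from zero near any point where $r>0$, and (2) follows from (1).

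Finally, for $L$-Lipschitz $A$ every $\varsigma\le1/(2L)$ satisfies (2.5), which gives (3). □

Suppose that $K$ is compact, and let $X$ be the image under $K$ of the closed unit ball. Let $N(t)<\infty$ be the least number of closed balls of radius $t$, centered in $X$, that cover $X$.

We fix a rooted tree whose nodes $\nu$ have centers $u_\nu\in X$. The root has depth $0$ and center $0$. The nodes of depth $k\ge1$ correspond to the centers of a smallest such cover of radius $2^{-k-1}\kappa$. The nodes of depth $1$ are the children of the root. For $k\geq1$, each node of depth $k+1$ is given a parent of depth $k$ whose center is within $2^{-k-1}\kappa$ of its own. The tree depends only on $K$, and it is a single path when $K=0$. A *branch* is an infinite path $\nu_0,\nu_1,\dots$ from the root.

**Lemma 2.2.** *For each $y\in X$ there is a branch with $\|y-u_{\nu_k}\|\le2^{-k}\kappa$ for all $k$.*

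*Proof.* For $l\ge1$, choose a node of depth $l$ with center within $2^{-l-1}\kappa$ of $y$. On the path to this node, the center at depth $k\ge1$ is within $\sum_{j=k}^l2^{-j-1}\kappa\le2^{-k}\kappa$ of $y$. Also $\|y\|\le\kappa$. So there are arbitrarily long paths with the required property, and König's lemma gives an infinite one. □

The last lemma is needed only for the lower bound. For $v\in\mathbb R^M$, put $a_0=1$ and, for $1\le j\le M$,
$$a_j=\min\{(v_j)_+,1\},\qquad b_j=\Big(1-\big(\textstyle\sum_{i=j}^Ma_i^2\big)^{1/2}\Big)_+,\qquad\theta_j(v)=a_{j-1}b_j.$$
Write $\theta=(\theta_1,\dots,\theta_M)$ and $\mathbf 1=(1,\dots,1)$.

**Lemma 2.3.** *The map $\theta$ has the following properties.*

*(1) It is $3$-Lipschitz, $\|\theta(v)\|\le\sqrt2$, and $\theta(\mathbf 1)=0$.*

*(2) $\langle\theta(v),v\rangle\le\sqrt2$ and $\langle\theta(v),\mathbf 1-v\rangle\ge0$.*

*(3) Let $1\le l\le M$ and $v_j=0$ for $j\ge l$. Then $\|\theta(v)\|\ge1/4$ and $\theta_j(v)=0$ for $j>l$. The other components depend only on $v_1,\dots,v_{l-1}$, and not on $M$.*

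*Proof.* The set $J=\{j:b_j>0\}$ is a terminal segment of $\{1,\dots,M\}$, and $\sum_{j\in J}a_j^2<1$. Hence $\sum_{j\in J}a_{j-1}^2\le2$, and $v_j\le a_j<1$ on $J$. This gives the norm bound, $\theta(\mathbf 1)=0$ and (2).

For a second vector $v'$, we have $|b_j-b_j'|\le\|a-a'\|\le\|v-v'\|$. If $b_j\ge b'_j$, write
$$\theta_j(v)-\theta_j(v')=a_{j-1}(b_j-b_j')+(a_{j-1}-a_{j-1}')b_j'.$$
The first term vanishes unless $j\in J$. If $b_j<b'_j$, exchange the roles of $v$ and $v'$. The Lipschitz constant is therefore at most $\sqrt{2+2}+1=3$.

In (3), only the norm bound needs proof. Let $j\geq1$ be the first index with $\sum_{i\ge j}a_i^2\le1/4$. It exists because $a_M=0$. Then $b_i\ge1/2$ for $i\ge j$, so $\|\theta(v)\|^2\ge\frac14\sum_{i\ge j-1}a_i^2\ge\frac1{16}$. □

## 3. Main results

We work under the following assumptions.

(R$_1$) $\mathcal H_0,\mathcal H_1,\mathcal H_2$ are real Hilbert spaces, and $C\subset\mathcal H_1$ is nonempty, closed and convex.

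(R$_2$) $B:\mathcal H_1\to\mathcal H_2$ is bounded and linear.

(R$_3$) $A:\mathcal H_1\to\mathcal H_1$ and all $T_i:\mathcal H_2\to\mathcal H_2$ are continuous.

(R$_4$) $K:\mathcal H_1\to\mathcal H_0$ is a given compact linear operator.

The method is built on a *test* of a point $x$ with a center $u\in\mathcal H_0$, a tolerance $\delta>0$ and an integer $l\geq1$.

(a) If $w=Kx-u$ has $\|w\|>2\delta$, return
$$G=\{y:\langle K^*w,x-y\rangle\ge\tfrac12\|w\|^2\}.$$

(b) Otherwise compute $z=z(x)$. If $\|x-z\|>3\delta$, put $g=x-z-\varsigma(x)(Ax-Az)$ and return
$$G=\{y:\langle g,x-y\rangle\ge\tfrac14\|x-z\|^2\}.$$

(c) Otherwise, if $f=Bx-T_iBx$ has $\|f\|>6\delta$ for some $i\le l$, take the first such $i$ and return
$$G=\{y:\langle B^*f,x-y\rangle\ge\tfrac14\|f\|^2\}.$$

If no set is returned, we say that $x$ *passes*. Put $\beta=\max\{2,\|K\|,\|B\|\}$. This constant is used only in the analysis.

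**Lemma 3.1.** *Suppose that the test returns $G$. Then $\|x-y\|\ge\delta/\beta$ for all $y\in G$, and $G$ contains every $p\in\Omega_K$ with $\|Kp-u\|\le\delta$.*

*Proof.* Let $y$ and $p$ be as stated. In case (a), we have $\|K\|\|x-y\|\ge\|w\|/2>\delta$ and
$$\langle w,K(x-p)\rangle\ge\|w\|^2-\delta\|w\|\ge\tfrac12\|w\|^2.$$
In the other two cases, $\|K(x-p)\|\le3\delta$.

In case (b), (2.5) gives $\|g\|\le\frac32\|x-z\|$ and $\langle g,x-z\rangle\ge\frac12\|x-z\|^2$. The first bound yields $\|x-y\|\ge\|x-z\|/6>\delta/2$. Moreover,
$$\|K(z-p)\|\le\kappa\|x-z\|+3\delta\le2\kappa\|x-z\|.$$
By (2.1), (2.3) and $\varsigma(x)\le1/(16\kappa^2)$,
$$\langle g,z-p\rangle\ge\varsigma(x)\langle Az,z-p\rangle\ge-\tfrac14\|x-z\|^2.$$
Adding the bound on $\langle g,x-z\rangle$ shows that $p\in G$.

In case (c), we have $\|B\|\|x-y\|\ge\|f\|/4>\delta$. Expanding (2.4) gives
$$2\langle f,B(x-p)\rangle\ge\|f\|^2-9\delta^2\ge\tfrac34\|f\|^2,$$
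so $p\in G$. □

**Algorithm 3.1.** *Choose $\eta\ge0$, $R>0$ and an integer $m\ge1$.*

*A run with radius $R$ maintains a finite subtree of the tree of Section 2. Each of its nodes holds a vector $\xi_\nu\in\mathcal H_1$, each leaf is live or dead, and each other node has one marked child. The value $V(\nu)$ is the least $\|\xi_\lambda\|^2$ over the live leaves $\lambda$ at or below $\nu$, with $\min\emptyset=\infty$. A run starts with the root as a live leaf holding $0$. Iteration $n$ has three steps.*

***Step 1.*** *If there is no live leaf, restart: double $R$ and begin a new run. Then descend from the root as follows. At a non-leaf $\nu$ of depth $j$, if the marked child has value greater than $V(\nu)+2^{-j-1}\eta$, move the mark to a child of value $V(\nu)$. Proceed to the marked child. The descent selects a live leaf $\lambda$, say of depth $k$. Set $x_n=\xi_\lambda$.*

***Step 2.*** *Test $x_n$ with $u=Ru_\lambda$, $\delta=\delta_k:=2^{-k}\kappa R$ and $l=m+k$.*

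***Step 3.*** *If $x_n$ passes, attach all children of $\lambda$ as live leaves holding $x_n$, and mark one of them. (If $\lambda$ has no children, declare it dead.) If the test returns $G$, form*
$$D=G\cap\bigcap_\nu Q(\xi_\nu),$$
*where $\nu$ ranges over $\lambda$ and its ancestors. If $D$ contains a point of norm at most $R$, replace $\xi_\lambda$ by $P_D0$. Otherwise declare $\lambda$ dead.*

Free choices are settled by a fixed ordering of the nodes. The set $D$ is defined by $k+2$ linear inequalities, so Step 3 is a convex quadratic program in dimension at most $k+2$.

**Theorem 3.1.** *Assume (R$_1$)–(R$_4$). If $\Omega_K\ne\emptyset$, then Algorithm 3.1 restarts only finitely often. Whenever it restarts only finitely often, the following hold.*

*(1) The sequence $\{x_n\}$ is relatively compact in norm. Each cluster point $\hat x$ belongs to $\Omega$ and satisfies*
$$\|\hat x\|^2\le\|p\|^2+\eta,\quad\forall p\in\Omega_K.$$

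*(2) If $\eta>0$ or $K=0$, the whole sequence $\{x_n\}$ converges strongly.*

*Proof.* We first record some properties of a single run. All vectors have norm at most $R$, and the vector of a node is frozen once it passes. By induction on the iterations, every vector held by a proper descendant of $\nu$ lies in $Q(\xi_\nu)$.

By (2.2) and Lemma 3.1, replacing the vector of a leaf of depth $k$ increases its squared norm by at least $\delta_k^2/\beta^2\ge4^{-k}R^2/\beta^2$. Consequently,
$$\text{a node of depth }k\text{ is selected at most }1+4^k\beta^2\text{ times.}\tag{3.1}$$
It also follows that each value $V(\nu)$ is nondecreasing in time. Write $V_n(\nu)$ for this value during the descent of iteration $n$. If that descent visits a node $\nu$ of depth $k$, then summing the tolerances in Step 1 gives
$$\|x_n\|^2\le V_n(\nu)+2^{-k}\eta.\tag{3.2}$$

*Finitely many restarts.* Let $p\in\Omega_K$ and $\|p\|\le R$. Lemma 2.2 gives a branch with $\|Kp-Ru_{\nu_k}\|\le\delta_k$ for all $k$. We claim that the current leaf on this branch is always live, and that $p\in Q(\xi_\nu)$ for all current nodes $\nu$ of the branch.

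The claim holds initially and is preserved when children are attached. If a test on this branch returns $G$, then $p\in D$ by Lemma 3.1. So the leaf stays live and $p\in Q(P_D0)$, which proves the claim.

Thus the run never ends, and the value of the root is always at most $\|p\|^2$. Since $R$ doubles at each restart, the first assertion follows.

From now on, consider a run that never ends. For $p\in\Omega_K$ with $\|p\|\le R$, (3.2) gives $\|x_n\|^2\le\|p\|^2+\eta$. If $\|p\|>R$, the same bound follows from $\|x_n\|\le R$.

*Convergence along a branch.* Say that a subsequence $\{x_{n_j}\}$ *follows* a branch $\{\nu_k\}$ if, for each $k$, the descent of iteration $n_j$ visits $\nu_k$ for all large $j$. In that case each $\nu_k$ eventually passes. Let $\xi_k$ be its frozen vector. By (2.2),
$$\|\xi_l-\xi_k\|^2\le\|\xi_l\|^2-\|\xi_k\|^2\qquad(l\ge k).$$
So the norms $\|\xi_k\|$ are nondecreasing and bounded, and $\xi_k$ converges strongly to some $\xi$. Since $\xi_k$ passed,
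$$\|\xi_k-z(\xi_k)\|\le3\delta_k,\qquad\|B\xi_k-T_iB\xi_k\|\le6\delta_k\quad(i\le m+k).$$
Lemma 2.1(2) and the continuity of the $T_i$ give $\xi\in\Omega$.

At every time, the current leaf on this branch is live, and its vector has norm at most $\|\xi\|$. Hence $V_n(\nu_k)\le\|\xi\|^2$ once $\nu_k$ has been attached. For large $j$ we also have $x_{n_j}\in Q(\xi_k)$. Therefore (2.2) and (3.2) yield
$$\limsup_{j\to\infty}\|x_{n_j}-\xi_k\|^2\le\|\xi\|^2-\|\xi_k\|^2+2^{-k}\eta.$$
Letting $k\to\infty$ gives $x_{n_j}\to\xi$.

*Proof of (1).* There are finitely many nodes of each depth, so (3.1) shows that the depth of the selected leaf tends to infinity. By the pigeonhole principle and a diagonal argument, every subsequence has a further subsequence that follows a branch. This proves (1).

*Proof of (2).* If $K=0$, the whole sequence follows the only branch. Let $\eta>0$, and fix a node $\nu$ of depth $k$. When a child receives the mark, its value equals $V(\nu)\le R^2$. Since $V(\nu)$ is nondecreasing, the child loses the mark only after its own value has grown by more than $2^{-k-1}\eta$. Hence each child receives the mark only finitely often, and the mark at $\nu$ eventually stops moving.

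If all late descents visit $\nu$, then by (3.1) $\nu$ eventually ceases to be a leaf. All late descents then visit one fixed child of $\nu$. Induction from the root shows that the whole sequence follows one branch, and so it converges. □

The next theorem specializes this to hypotheses that do not refer to a solution.

**Theorem 3.2.** *Assume (R$_1$)–(R$_4$). Let the $T_i$ be quasi-nonexpansive, and let $A$ either satisfy (1.4) or be pseudomonotone on $C$. Then Algorithm 3.1 restarts infinitely often if and only if $\Omega=\emptyset$. If $\Omega\ne\emptyset$, the set $\Omega_{\min}$ of solutions of least norm is nonempty, and the following hold.*

*(1) If $\eta=0$, then $\mathrm{dist}(x_n,\Omega_{\min})\to0$. In particular, $x_n$ converges strongly to the minimum-norm solution whenever it is unique.*

*(2) If $\eta>0$, then $x_n$ converges strongly to some $\hat x\in\Omega$ with $\|\hat x\|^2\le\min_{p\in\Omega}\|p\|^2+\eta$.*

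*Proof.* Let $p\in\Omega$. Either hypothesis on $A$, combined with (1.1), gives (2.3). Quasi-nonexpansiveness gives (2.4). So $\Omega_K=\Omega$, and Theorem 3.1 applies. Taking $\eta=0$ there shows that $\Omega_{\min}\neq\emptyset$ when $\Omega\neq\emptyset$. □

Under the hypotheses of [5, Theorem 3.1], $\Omega$ is closed and convex. So the choice $K=0$, $\eta=0$ gives $x_n\to P_\Omega0$.

We next bound the cost. Call $x$ an *$\varepsilon$-solution* if $r(x)\le\varepsilon$ and $\|Bx-T_iBx\|\le\varepsilon$ for $i\le m$.

**Theorem 3.3.** *Assume (R$_1$)–(R$_4$), let $A$ be $L$-Lipschitz, and put $\Lambda=\max\{16\kappa^2,4L\}$. Suppose that $\Omega_K$ contains a point of norm at most the initial radius $R$. For $0<\varepsilon\le R$, Algorithm 3.1 produces an $\varepsilon$-solution within*
$$72(\beta\kappa\Lambda)^2\Big(\frac R\varepsilon\Big)^2N\Big(\frac{\varepsilon}{12\Lambda R}\Big)\tag{3.3}$$
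*iterations. Each iteration evaluates $A$ at most $2+\log_2\Lambda$ times.*

*Proof.* By the proof of Theorem 3.1, there is no restart. Let $k$ be the least integer with $3\Lambda\delta_k\le\varepsilon$. Then $k\geq1$ and $2^k<6\kappa\Lambda R/\varepsilon$. By Lemma 2.1, a point that passes at depth $k$ is an $\varepsilon$-solution.

Until this first happens, only nodes of depth at most $k$ are selected. Each of these depths has at most $N(2^{-k-1}\kappa)\le N(\varepsilon/(12\Lambda R))$ nodes. Now (3.1) and
$$\sum_{j=0}^k(1+4^j\beta^2)\le2\beta^24^k$$
give (3.3). The last assertion follows from Lemma 2.1(3). □

The remaining theorems show that these results are sharp. They already hold for $C=\mathcal H_1$ and $T_i=I$, which we now assume. Then $\Omega=A^{-1}(0)$ and $r(x)=\|Ax\|$.

A *deterministic method* names a query point $q_n$ and an output $x_n$ in round $n$, and then receives $Aq_n$. Both points may depend arbitrarily on $K$, on the stated constants and on the earlier answers. In counting evaluations, a final output is treated as one more query.

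**Theorem 3.4.** *Let $\dim\mathcal H_1=\infty$, let $K$ be compact, and let $L>0$. There is $c_0>0$, depending only on $L$ and $\|K\|$, with the following property. For $0<\varepsilon\le c_0R$ and every deterministic method, there is an $L$-Lipschitz $A$ such that $\Omega_K$ contains a point of norm at most $R$, but $\|Aq_j\|>\varepsilon$ for all*
$$j\le\Big(\frac{c_0R}\varepsilon\Big)^2N\Big(\frac\varepsilon{c_0R}\Big).\tag{3.4}$$

*Proof.* Put $\gamma=\min\{1/4,\|K\|\}$ if $K\ne0$, and $\gamma=1/4$ if $K=0$. Set
$$t=\min\Big\{1,\frac L{10\kappa^2}\Big\},\qquad c_0=\frac{t\gamma}{32},\qquad\sigma=\frac\varepsilon{16c_0},\qquad M=\Big\lfloor\frac{R^2}{4\sigma^2}\Big\rfloor.$$
Choose a maximal family $p_1,\dots,p_P$ of points of norm at most $R/2$ with $\|K(p_c-p_{c'})\|>8\sigma$ for $c\ne c'$. Maximality gives $P\ge N(\varepsilon/(c_0R))$. Also $M\ge(c_0R/\varepsilon)^2$, so it suffices to handle $n=PM$ queries.

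Choose $e\in\mathcal H_0$ with $\|e\|\le1$ and $\|K^*e\|=\|K\|$. Define
$$d_c(x)=\|K(x-p_c)\|,\qquad\chi_c=\min\{1,(3-d_c/\sigma)_+\},\qquad h=\big(\min_cd_c-\sigma\big)_+.$$
The *cells* $\{d_c<3\sigma\}$ are disjoint. We take $A=tF$, where
$$Fx=h(x)K^*e-\sigma\sum_{c=1}^P\chi_c(x)\,U_c\,\theta(U_c^*x/\sigma).\tag{3.5}$$
Here $U_c:\mathbb R^{M_c}\to\mathcal H_1$ is an isometry with columns $e_{c,1},\dots,e_{c,M_c}$, and $\theta$ is the map of Lemma 2.3 in dimension $M_c$. The lengths and the columns are chosen during the run.

*Choice of the columns.* Call a unit vector $v$ *fresh* if $\|Kv\|\le1/M$ and $v$ is orthogonal to $K^*e$, to all $p_c$, to all columns already chosen and to all queries named so far. Fresh vectors exist because a compact operator is not bounded below on any infinite-dimensional subspace.

When a query $q$ is the $l$-th one in cell $c$, choose a fresh $e_{c,l}$. All later columns will also be fresh, so the coordinates of $U_c^*q$ of index at least $l$ vanish. By Lemma 2.3(3), $Fq$ is already determined, provided that we finally take $M_c\ge l$. Outside the cells, $Fq=h(q)K^*e$.

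After $n$ queries, some cell $c_*$ has received at most $M$ of them. Put $M_{c_*}=M$ and $M_c=n$ for $c\ne c_*$, and complete all $U_c$ with fresh columns. The operator (3.5) then agrees with all the answers given.

*The residuals are large.* Let $q$ be one of the $n$ queries. The two parts of (3.5) are orthogonal. If $d_c(q)\le2\sigma$ for some $c$, then $\|Fq\|\ge\sigma/4$ by Lemma 2.3(3). Otherwise $K\ne0$ and $\|Fq\|\ge\sigma\|K\|$. In both cases $\|Aq\|\ge t\gamma\sigma=2\varepsilon$.

*The operator is admissible.* By Lemma 2.3(1), each map $x\mapsto\sigma\chi_c(x)U_c\theta(U_c^*x/\sigma)$ is $(3+\sqrt2\|K\|)$-Lipschitz. At any pair of points, at most two of these maps are nonzero. So $F$ has Lipschitz constant at most $\|K\|^2+6+2\sqrt2\|K\|\le10\kappa^2$, and $A$ is $L$-Lipschitz.

Put $p=p_{c_*}+\sigma U_{c_*}\mathbf 1$. Then $\|p\|\le R/2+\sigma\sqrt M\le R$ and $d_{c_*}(p)\le\sigma$. Hence $h(p)=0$ and $Fp=0$.

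To check (2.3), fix $x$ and let $\Delta=\|K(x-p)\|$, so that $h(x)\le\Delta$. The first term of (3.5) contributes at least $-h(x)\Delta$ to $\langle Fx,x-p\rangle$. The term with $c=c_*$ contributes a nonnegative amount, by Lemma 2.3(2). This settles all $x$ outside the cells $c\neq c_*$.

If $x$ lies in a cell $c\ne c_*$, then $\Delta\ge4\sigma$ and $h(x)\le2\sigma\le\Delta/2$. Since $U_c^*p=0$, Lemma 2.3(2) gives
$$\langle Fx,x-p\rangle\ge-\tfrac12\Delta^2-\sqrt2\sigma^2\ge-\Delta^2.$$
As $t\le1$, we conclude that $p\in\Omega_K$. □

If $K$ has rank $d$, then $N(t)\asymp t^{-d}$ as $t\downarrow0$. So (3.3) and (3.4) both have order $(R/\varepsilon)^{d+2}$.

**Theorem 3.5.** *Let $K$ be bounded and linear but not compact. For every deterministic method, there is a $\|K\|^2$-Lipschitz $A$ satisfying (1.4), with $\Omega\ne\emptyset$, such that $\mathrm{dist}(x_n,\Omega)\not\to0$ and $\{x_n\}$ does not converge weakly to a point of $\Omega$.*

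*Proof.* By the spectral theorem for $K^*K$, the operator $K$ is bounded below on some closed infinite-dimensional subspace. Its range therefore contains a closed infinite-dimensional subspace $Y$. Fix a unit vector $e\in Y$, and note that $K^*e\ne0$. For every $1$-Lipschitz $f:\mathcal H_0\to\mathbb R$, the operator
$$Ax=f(Kx)K^*e\tag{3.6}$$
is $\|K\|^2$-Lipschitz and satisfies (1.4). We use
$$f(y)=\inf_{j\ge0}\big(\|y-c_j\|^2+a_j^2\big)^{1/2},$$
starting from $(c_0,a_0)=(0,1)$ and $(c_j,a_j)=(2e,1)$ for $j\ge1$.

To *deepen* pair $j$ in round $n$, choose a unit vector $v\in Y$ orthogonal to $e$, to $Kq_1,\dots,Kq_n$ and to all vectors $v$ chosen earlier. Then replace $(c_j,a_j)$ by $(c_j+a_jv/\sqrt2,\ a_j/\sqrt2)$. By Pythagoras' theorem, this does not change the $j$-th term of the infimum at $Kq_1,\dots,Kq_n$.

Keep a current index $j$, initially $1$. In round $n$, answer with the current $f$ and deepen pair $j$. If $\langle Kx_n,e\rangle\ge1$, also deepen pair $0$ and increase $j$ by one.

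Each pair converges in $Y\times[0,1]$, and the function $f$ formed from the limits agrees with all the answers. A pair that was never deepened has $a_j=1$. The centers of the deepened pairs with $j\ge1$ are at mutual distance at least $1$. Hence $f(y)=0$ exactly when $y$ is the center of a pair that was deepened infinitely often.

CASE I. The current index is eventually constant. Then $f$ has exactly one zero $y$, and $\langle y,e\rangle=2$. On the other hand, $\langle Kx_n,e\rangle<1$ for all large $n$.

CASE II. The current index tends to infinity. Then the only zero of $f$ is $y=c_0$, and $\langle y,e\rangle=0$. On the other hand, $\langle Kx_n,e\rangle\ge1$ infinitely often.

In both cases $\Omega=K^{-1}(y)$, which is nonempty because $y\in Y$. For infinitely many $n$ we have $|\langle x_n-p,K^*e\rangle|\ge1$ for all $p\in\Omega$. Both assertions follow. □

Finally, the two parts of Theorem 3.2 cannot be merged into convergence of the whole sequence to a solution of least norm.

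**Theorem 3.6.** *Let $K\ne0$ be bounded and linear. For every deterministic method, there is a $\|K\|^2$-Lipschitz $A$ satisfying (1.4), with $\Omega_{\min}\ne\emptyset$, such that $\{x_n\}$ does not converge weakly to a point of $\Omega_{\min}$.*

*Proof.* Choose a unit vector $e$ with $a=K^*e\ne0$. We take $Ax=f(\langle x,a\rangle)a$ with a $1$-Lipschitz $f:\mathbb R\to\mathbb R$, which is of the form (3.6). The points of $\Omega_{\min}$ are then $sa/\|a\|^2$, where $s$ is a zero of $f$ of least modulus.

Put $\epsilon_n=2^{-n}$ for $n\geq0$, and $t_0=0$. In round $n$, let $s_n=\langle q_n,a\rangle$. Let $\sigma_n=1$ if $\langle x_n,a\rangle\ge0$, and $\sigma_n=-1$ otherwise. Put
$$Z_n=\{s\ge0:\big|s-|s_j|\big|\ge\epsilon_j\text{ for }1\le j\le n\}.$$
Choose $t_n$ so that $J_n=[t_{n-1}+\epsilon_{n-1},t_n]$ meets $Z_n$ in a set of Lebesgue measure $3\epsilon_n$. Define
$$E_n=\{s_n\}\cup\sigma_n[0,t_n],\qquad f(s)=\sup_{n\ge1}\big(\epsilon_n-\mathrm{dist}(s,E_n)\big)_+.$$
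At $s_n$, the $n$-th term equals $\epsilon_n$ and exceeds all later terms. So $f(s_n)$ is determined in round $n$.

The intervals $J_n$ are disjoint, and $[0,\infty)\setminus\bigcap_nZ_n$ has measure at most $2$. Hence $t_n\le2+3+2$ for all $n$. So $\{f>0\}$ has finite measure and $f$ has zeros. Also $f(0)>0$.

If $\sigma_n$ changes infinitely often, a weak limit $x$ of $\{x_n\}$ must have $\langle x,a\rangle=0$. It is then not a solution.

Otherwise $\sigma_n=\sigma$ for all $n\ge l$, for some $l$. Since $\sum_{j>l}2\epsilon_j<3\epsilon_l$, there is $s\in J_l\cap\bigcap_nZ_n$. We have $s\ge1$, and $s\ge t_n+\epsilon_n$ for $n<l$. It follows that $\mathrm{dist}(-\sigma s,E_n)\ge\epsilon_n$ for every $n$, so $f(-\sigma s)=0$. But $f>0$ on $\sigma[0,t_l]$, and $s\le t_l$. Thus $\sigma\langle p,a\rangle<0$ for all $p\in\Omega_{\min}$, whereas a weak limit $x$ must satisfy $\sigma\langle x,a\rangle\ge0$. □

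## 4. Illustrations

The following examples are analytic. We report no numerical experiments.

**Example 4.1.** Let $\mathcal H_1=H_0^1(0,\pi)$ with $\langle u,v\rangle=\int_0^\pi u'v'$, and let $\mathcal H_0=\mathcal H_2=L^2(0,\pi)$. Let $B$ be the inclusion, which is compact. Let $\varphi$ be continuous, with $s\mapsto\varphi(s)+\lambda s$ nondecreasing for some $\lambda>0$. Define
$$\langle Au,v\rangle=\int_0^\pi\big(u'v'+\varphi(u)v\big).$$
The operator $A$ is continuous, because convergence in $\mathcal H_1$ implies uniform convergence. It satisfies (1.4) with $K=\sqrt\lambda B$. So Theorem 3.2 applies for every $C$ and every family of nonexpansive $T_i$. For instance, the $T_i$ may be the projections onto measurement constraints $\int_0^\pi u\psi_i\ge b_i$.

Now take $C=\mathcal H_1$ and $\varphi(s)=s^3-\lambda s$ with $\lambda>1$. For $u=t\sin(\cdot)$ and small $t\ne0$,
$$\langle Au,u\rangle=\tfrac\pi2(1-\lambda)t^2+O(t^4)<0.$$
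The set of Minty solutions is convex, and it is symmetric because $A$ is odd. If it were nonempty it would contain $0$, contradicting the last inequality. So no result that requires (1.3) applies here.

**Example 4.2.** Let $\mathcal H_1=\mathbb R^d$, let $A$ be $L$-Lipschitz, and let all $T_i$ be $L'$-Lipschitz. With $K=\max\{\sqrt L,L'\|B\|\}I$ we have $\Omega_K=\Omega$. So Theorem 3.1 covers every solvable problem of this kind.

Algorithm 1.1 does not. For $C=\mathbb R$, $Ax=-x$ and $T_i=I$, it becomes
$$x_{n+1}=(1-\alpha_n)(1+\varsigma_n+\varsigma_n^2)x_n.$$
Under the parameter conditions of [5], namely $0<\alpha_n<1$, $\alpha_n\to0$ and $\liminf\varsigma_n>0$, this diverges from every $x_1\ne0$.

**Remark 4.1.** Algorithm 3.1 stores a growing tree, and the factor $N$ in (3.3) can be very large. Theorem 3.4 shows that this factor is unavoidable in the worst case. For monotone Lipschitz problems, Algorithm 1.1 remains simpler to implement.

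## 5. Conclusions

We have extended strong convergence for problem (1.2) to continuous data for which one solution satisfies the Minty and quasi-nonexpansiveness inequalities up to a known compact quadratic error. For deterministic methods, compactness cannot be dropped. When $K\ne0$, no such method always converges to a solution of least norm, although ours does so under the hypotheses of Theorem 3.2 whenever that solution is unique. For Lipschitz $A$ in infinite dimensions, the number of evaluations of $A$ is optimal up to constant factors in the count and in $\varepsilon$.

The operators constructed in Theorem 3.4 are shown to satisfy only (2.3), not the two-point inequality (1.4). We leave open whether (3.3) can be improved under (1.4), or by randomization.

## References

1. G. Stampacchia, Formes bilinéaires coercitives sur les ensembles convexes, *C. R. Acad. Sci. Paris*, **258** (1964), 4413–4416.
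2. G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekon. Mat. Metody*, **12** (1976), 747–756.
3. Y. Censor, A. Gibali, S. Reich, Algorithms for the split variational inequality problem, *Numer. Algorithms*, **59** (2012), 301–323.
4. M. Tian, B. N. Jiang, Weak convergence theorem for a class of split variational inequality problems and applications in a Hilbert space, *J. Inequal. Appl.*, **2017** (2017), 123.
5. W. Sun, G. Lu, Y. Jin, Z. Peng, Strong convergence theorems for split variational inequality problems in Hilbert spaces, *AIMS Mathematics*, **8** (2023), 27291–27308.
6. A. O.-E. Owolabi, T. O. Alakoya, O. T. Mewomo, A self-adaptive inertial extragradient method for a class of split pseudomonotone variational inequality problems, *Open Math.*, **21** (2023), 20220571.
7. D. O. Peter, A. A. Mebawondu, G. C. Ugwunnadi, P. Pillay, O. K. Narain, Solving quasimonotone split variational inequality problem and fixed point problem in Hilbert spaces, *Nonlinear Funct. Anal. Appl.*, **28** (2023), 205–235.
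8. E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454, 2026.
9. M. Ye, Y. He, A double projection method for solving variational inequalities without monotonicity, *Comput. Optim. Appl.*, **60** (2015), 141–150.
10. R. S. Burachik, R. Díaz Millán, A projection algorithm for non-monotone variational inequalities, arXiv:1609.09569, 2016.
11. L. Deng, R. Hu, Y. Fang, A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces, arXiv:2006.04022, 2020.
12. J. Diakonikolas, C. Daskalakis, M. I. Jordan, Efficient methods for structured nonconvex-nonconcave min-max optimization, *Proceedings of AISTATS*, 2021.
13. H. Brézis, Équations et inéquations non linéaires dans les espaces vectoriels en dualité, *Ann. Inst. Fourier*, **18** (1968), 115–175.
14. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.*, **38** (2000), 431–446.
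15. H. H. Bauschke, P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.*, **26** (2001), 248–264.
16. W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.*, **341** (2008), 276–286.
17. S. A. Vavasis, Approximation algorithms for indefinite quadratic programming, *Math. Program.*, **57** (1992), 279–311.
18. A. S. Morse, D. Q. Mayne, G. C. Goodwin, Applications of hysteresis switching in parameter adaptive control, *IEEE Trans. Automat. Control*, **37** (1992), 1343–1354.
19. A. S. Nemirovsky, D. B. Yudin, *Problem complexity and method efficiency in optimization*, New York: Wiley, 1983.
20. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, *Math. Program.*, **184** (2020), 71–120.
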